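\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\mainmatter

\title{A Short Proof of a Corrected Bound for Distributed Local Clustering with
Heat Kernel Pagerank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Corrected Bound for Distributed Local Clustering}
\institute{}
\maketitle

\begin{abstract}
A network can locate one of its bottlenecks by diffusing mass along its links
and examining the level sets of the result. Chung and Simpson state that in the
CONGEST model, for every error bound $\epsilon$, a set of Cheeger ratio
$O(\sqrt{\phi})$ can be found in $O(\epsilon^{-1}\log n)$ rounds, where $\phi$
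is the ratio of the optimal cluster. We show that this is false as stated, and
we give a short, self-contained proof of the statement that should replace it.
In the same number of rounds, from any seed and with high probability, one can
find a set of Cheeger ratio $O(\sqrt{\phi}+\epsilon)$. This is the original
guarantee whenever $\epsilon=O(\sqrt{\phi})$, in particular whenever the optimal
cluster has $O(1/\epsilon)$ nodes. In the worst case no algorithm can reduce the
additive term by more than a constant factor. If the number of edges is known,
along with bounds $\phi$ and $\varsigma$ on the ratio and volume of the cluster,
the same proof gives a deterministic algorithm. It reaches ratio
$O(\sqrt{\phi})$ in $O(\phi^{-1/2}\log\varsigma)$ rounds from at least half of
the cluster's nodes, counted by volume.
\end{abstract}

\section{Introduction}

When a graph is spread over many machines, the cost of analyzing it lies mostly
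in communication. One basic task is to start at a seed node and find a
\emph{cluster}, a set with few outgoing edges relative to its volume. Clusters
are the communities of a social network and the bottlenecks of a computer
network. The usual way to find one is a \emph{sweep}: compute a function on the
nodes and take the best of its level sets.

Chung and Simpson~\cite{cs} sweep a heat kernel pagerank vector in the CONGEST
model. Their main theorem (\cite[Theorem~5]{cs}, with the guarantee spelled out
in their Section~2.3 and Theorem~3) asserts the following. If the optimal
cluster has Cheeger ratio $\phi$, then for every $0<\epsilon<1$ a set of ratio
$O(\sqrt{\phi})$ can be found in
\begin{equation}\label{eq:claimed}
O\left(\frac{\log(\epsilon^{-1})\log n}{\log\log(\epsilon^{-1})}
+\frac{1}{\epsilon}\log n\right)
\end{equation}
rounds. For small $\epsilon$ the second term dominates.

Our aim is a simple proof of this theorem. It cannot be proved at its stated
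strength, because it is false. The algorithm of~\cite{cs} needs random walks of
length about $1/\phi$ or more, but it stops them after a number $K$ of steps
that depends only on $\epsilon$. On a long cycle it therefore returns at most
$2K+1$ nodes, a set of ratio at least $1/(2K+1)$, although every node lies in an
arc of ratio $O(1/n)$. We show in Section~\ref{sec:lower} that no other
algorithm meets the claim either.

We prove instead that $O(\epsilon^{-1}\log n)$ rounds suffice for ratio
$O(\sqrt{\phi}+\epsilon)$, and that the term $\epsilon$ is necessary. The upper
bound has three steps. A three-term recurrence computes the heat kernel. The
result, rounded to a few values, has a small Rayleigh quotient. Cheeger's
inequality then shows that one of the few level sets is a good cluster. All
three steps are proved here in full. By comparison, the argument of~\cite{cs}
sorts the nodes, and it takes from~\cite{cs2} an analysis of sampled walks, a
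Dirichlet eigenvalue bound and a Lov\'asz--Simonovits argument. We use none of
these.

\subsection{Related Work}

Local clustering by random walks goes back to Lov\'asz and Simonovits~\cite{ls}
and Spielman and Teng~\cite{st}. Andersen, Chung and Lang~\cite{acl} use
PageRank, and our guarantee for a constant fraction of the seeds has the form
found in~\cite{st,acl}. Oveis Gharan and Trevisan~\cite{ot} and Kwok and
Lau~\cite{kl} obtain ratio $O(\sqrt{\phi})$ by allowing a polynomially larger
output. We analyze the diffusion through its Rayleigh quotient and its
projection on small eigenvalues. This method is due to Arora, Barak and
Steurer~\cite{abs} and, for the heat kernel, to O'Donnell and Witmer~\cite{ow}.

The expansion of a random walk in Chebyshev polynomials is due to
Carne~\cite{carne}. Sachdeva and Vishnoi~\cite{sv} explain its use for
exponentials and sparse cuts, Shuman et al.~\cite{svf} evaluate Chebyshev
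expansions in a network, and Yang et al.~\cite{yang} apply them to heat kernel
pagerank. Our ball growing step is the classical one of Awerbuch~\cite{awerbuch}.
Chang, Pettie and Zhang~\cite{cpz} use both breadth-first layers and
geometrically spaced sweeps to find sparse cuts in the CONGEST model. The tools
in our upper bound are thus known, and our contribution there is to combine them
into a short proof of a tight bound.

Among distributed results, Das Sarma, Molla and Pandurangan~\cite{dmp} find a
cut of ratio $\tilde O(\sqrt{\phi})$ in $\tilde O((n+1/\phi)/b)$ rounds when the
optimal cut has balance $b$. Kuhn and Molla~\cite{km} reduce this to
$\tilde O(\mathrm{diam}(G)+1/(b\phi))$. The closest work to ours is that of Maus
and de Vos~\cite{mdv}. They run a rounded power method from a random vector and
approximate the \emph{value} $\phi=\Phi(G)$ within a quadratic in
$O(\phi^{-1}\log^2 n)$ rounds. They also observe that additive eigenvalue
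estimates need not take diameter time. Lower bounds in terms of the diameter
appear in~\cite{dmp,mdv}. Ours applies to unweighted graphs and to algorithms
that only mark a set, without estimating its ratio.

\section{The Setting and Our Contributions}

\subsection{Model of Computation}

The network is a simple, connected, undirected graph $G=(V,E)$ with $n\ge 2$
nodes and $m$ edges, so $2m<n^2$. Each node knows its own ID, those of its
neighbors, $n$, the numerical inputs, and whether it is the seed $s$. In each
round of the CONGEST model an edge carries $O(\log n)$ bits. Local computation
is free. At the end each node declares whether it is in the output set. One
algorithm must serve for all networks and all assignments of IDs.

We use one communication routine. A breadth-first search (BFS) tree on the ball
$B_r(s)$ of radius $r$ can be built in $O(r)$ rounds. If each of its nodes holds
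$k$ integers of $O(\log n)$ bits, then $s$ can learn the $k$ coordinatewise sums
in $r+k$ rounds: a node at depth $j$ sends the $i$th sum for its subtree in
round $r-j+i$.

\subsection{Local Clusters and Heat Kernel Pagerank}

\subsubsection{Cheeger ratio}
Let $d_v$ be the degree of $v$, let $\vol(S)=\sum_{v\in S}d_v$, and let
$\partial S$ be the set of edges between $S$ and $\bar S=V\setminus S$. For
$\emptyset\ne S\ne V$ the \emph{Cheeger ratio} is
$\Phi(S)=|\partial S|/\min\{\vol(S),\vol(\bar S)\}$, which is at most $1$. Its
minimum over $S$ is $\Phi(G)$.

\subsubsection{Heat kernel pagerank}
For functions on $V$ put $\langle f,g\rangle=\sum_v d_vf(v)g(v)$,
$\|f\|^2=\langle f,f\rangle$ and $\|f\|_1=\sum_v d_v|f(v)|$. Then
$|f(v)|\le\|f\|\le\|f\|_1$. Let $(Pf)(v)$ be the average of $f$ over the
neighbors of $v$. The operator $L=I-P$ is self-adjoint, its eigenvalues lie in
$[0,2]$, and its kernel consists of the constants. With
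$\bar f=\langle f,1\rangle/(2m)$, write
\[
\En(f)=\langle f,Lf\rangle=\sum_{uv\in E}(f(u)-f(v))^2,\qquad
\Var(f)=\|f-\bar f\|^2 .
\]
The square roots of $\En$ and $\Var$ are seminorms, bounded by $\sqrt2\|f\|$ and
$\|f\|$ respectively. The least positive eigenvalue $\lambda$ of $L$ is the
minimum of $\En/\Var$, and indicator functions show that $\lambda\le2\Phi(G)$.
We let $\Pi_\gamma$ be the orthogonal projection on the eigenvalues in
$(0,\gamma^2]$.

The \emph{heat kernel} is $H_t=e^{-tL}=\sum_k e^{-t}\frac{t^k}{k!}P^k$. Like
$P$, it does not increase $\|\cdot\|$ or $\|\cdot\|_1$. The heat kernel pagerank
with preference vector $(d_vg(v))_v$ has entries $d_v(H_tg)(v)$. So $H_tg$ is
the pagerank divided by degree, which is the function to be swept.

\subsection{Our Results}

Our main result, Theorem~\ref{thm:main}, finds a set of ratio at most
$32\max\{\epsilon,3\sqrt{\Phi(G)}\}$ in $O(\epsilon^{-1}\log n)$ rounds. It
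works from every seed, it is not told $\phi$, and it fails with probability at
most $\min\{\epsilon,1/n\}$. Every cluster has ratio $\phi\ge\Phi(G)$, so this
gives the main theorem of~\cite{cs} whenever $\epsilon=O(\sqrt{\phi})$.

That range includes all clusters of $O(1/\epsilon)$ nodes, which is the number
of nodes that the sweep in~\cite[Lemma~1]{cs} examines. Indeed, a set $S$ of
$\sigma$ nodes has $\vol(S)\le\sigma(\sigma-1)+|\partial S|\le\sigma^2|\partial
S|$, and so $\sqrt{\Phi(S)}\ge1/\sigma$.

Theorem~\ref{thm:known} treats the case where $m$ is known, along with bounds
$\phi$ and $\varsigma$ on the ratio and volume of a cluster. For half of the
seeds in the cluster, by volume, it reaches ratio $O(\sqrt\phi)$ in
$O(\phi^{-1/2}\log\varsigma)$ rounds, independently of $n$.
Section~\ref{sec:lower} shows that both theorems are tight up to constants in
the worst case.

Like the theorems of~\cite{cs}, ours bound the ratio of the output. They do not
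promise that it contains the seed or has a prescribed volume. We make no claim
about the $k$-machine bounds that~\cite{cs} derives from its CONGEST bounds.

\section{Distributed Heat Kernel Pagerank Computation}\label{sec:heat}

The algorithm expands $H_t$ in Chebyshev polynomials of $P$, which takes far
fewer terms than an expansion in powers of $P$. Its inputs are a function $g$, a
target ratio $\gamma$ and an integer $N$ such that
\begin{equation}\label{eq:param}
\|g\|_1\le1,\qquad 1/N\le\gamma\le1/12,\qquad 2\le N\le2n^3 .
\end{equation}
Set
\[
t=\gamma^{-2}\ln N,\qquad K=\lceil6\gamma^{-1}\ln N\rceil,\qquad
\eta=1/(2nK^2N^3).
\]
Let $X$ be the difference of two independent Poisson variables of mean $t/2$,
and let $p_k=\Pr(|X|=k)$. Square brackets denote rounding toward zero to a
multiple of $\eta$.

\begin{algorithm}
\caption{HeatKernel}\label{alg:heat}
\textbf{input:} $g,\gamma,N$ as in (\ref{eq:param}), with $g(v)$ held by node $v$\\
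\textbf{output:} an estimate $\hat\rho(v)$ of $(H_tg)(v)$ at each node $v$
\begin{algorithmic}[1]
\State $w_0\gets[g]$ and $w_1\gets[Pw_0]$
\For{$k=2,\ldots,K$}
  \State $w_k\gets[2Pw_{k-1}-w_{k-2}]$ \Comment{one exchange with neighbors}
\EndFor
\State node $v$ returns $\hat\rho(v)=\sum_{k=0}^Kp_kw_k(v)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:heat}
Under (\ref{eq:param}), HeatKernel takes $K$ rounds, and
$\|\hat\rho-H_tg\|\le N^{-3}$. The estimate vanishes at nodes farther than $K$
from the support of $g$.
\end{theorem}

\begin{proof}
The Chebyshev polynomials are defined by $T_k(\cos\omega)=\cos k\omega$ and
$U_k(\cos\omega)=\sin((k+1)\omega)/\sin\omega$. Both families satisfy
$Q_k(x)=2xQ_{k-1}(x)-Q_{k-2}(x)$. On $[-1,1]$, which contains the spectrum of
$P$, we have $|T_k|\le1$ and $|U_k|\le k+1$.

We use the identity $\Ex e^{zX}=e^{t(\cosh z-1)}$ twice. At $z=i\omega$ it reads
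$\sum_kp_kT_k(\cos\omega)=e^{-t(1-\cos\omega)}$, so $H_t=\sum_kp_kT_k(P)$. At
$z=\gamma$, with Markov's inequality, it gives
\[
\sum_{k>K}p_k\le2e^{t\gamma^2-\gamma K}\le2N^{-5}\le N^{-3}/2 .
\]
Let $e_k$ be the rounding error made in forming $w_k$, so $\|e_k\|\le n\eta$. By
induction,
\[
w_k=T_k(P)(g+e_0)+\sum_{j=1}^kU_{k-j}(P)e_j .
\]
Hence $\|w_k-T_k(P)g\|\le K^2n\eta=N^{-3}/2$ for $k\le K$. The two bounds
together give $\|\hat\rho-H_tg\|\le N^{-3}$.

Each $w_k(v)$ is a multiple of $\eta$ in $[-2,2]$, so it fits in $O(\log n)$
bits. Each step extends the support by distance at most one.
\end{proof}

\section{Distributed Local Cluster Detection}\label{sec:cluster}

We round the estimate to a short list of values before sweeping it. There are
then few level sets, and one pass up a tree evaluates them all. Let $\Lambda$
consist of $0$ and the numbers $\pm N^{-6}(1+\gamma)^j$, $j=0,1,2,\ldots$, that
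lie in $[-2,2]$. Then $|\Lambda|=O(\gamma^{-1}\log N)$.

\begin{algorithm}
\caption{RoundedSweep}\label{alg:sweep}
\textbf{input:} $g,\gamma,N$ as in (\ref{eq:param}); a BFS tree on a ball
$B_r(s)$ that contains every node within distance $K$ of the support of $g$, and
whose nodes know $m$ and $\bar g$\\
\textbf{output:} a subset of $B_r(s)$
\begin{algorithmic}[1]
\State $\hat\rho\gets$ HeatKernel$(g,\gamma,N)$
\State $y(v)\gets\hat\rho(v)-\bar g$, rounded toward zero to an element of $\Lambda$
\State $s$ learns the Cheeger ratio of each nontrivial cut $\{y>\theta\}$, $\theta\in\Lambda$
\State output a side of the best cut that lies in $B_r(s)$, or $\{s\}$ if there is no cut
\end{algorithmic}
\end{algorithm}

The analysis needs Cheeger's inequality (see~\cite{chung}). We include its
standard proof.

\begin{lemma}\label{lem:cheeger}
Every nonconstant $y:V\to\R$ has a level set $\{y>\theta\}$ of Cheeger ratio at
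most $\sqrt{2\En(y)/\Var(y)}$.
\end{lemma}

\begin{proof}
Subtract a constant so that $\{y>0\}$ and $\{y<0\}$ both have volume at most
$m$. Let $\beta$ be the least ratio of a level set, and put $z=y|y|$. The
smaller side of the cut $\{z>\theta\}$ is $\{z>\theta\}$ for $\theta>0$ and
$\{z\le\theta\}$ for $\theta<0$. Integrating over $\theta$ and applying
Cauchy--Schwarz,
\begin{align*}
\beta\|y\|^2\le\sum_{uv\in E}|z(u)-z(v)|
&\le\sum_{uv\in E}|y(u)-y(v)|\,(|y(u)|+|y(v)|)\\
&\le\sqrt{2\En(y)}\,\|y\| .
\end{align*}
Finally, $\|y\|^2\ge\Var(y)$.
\end{proof}

\begin{lemma}\label{lem:sweep}
RoundedSweep takes $O(r+\gamma^{-1}\log N)$ rounds. If $\|\Pi_\gamma g\|\ge1/N$,
its output has Cheeger ratio at most $32\gamma$.
\end{lemma}

\begin{proof}
Outside the ball $\hat\rho=0$, so there $y$ has a single value, known to the
tree. For each $\theta$, the side of the cut that excludes this value lies in
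the ball. After one exchange of $y$ values, each node knows its contribution to
the volume and the boundary of that side. These $2|\Lambda|$ sums reach $s$ in
$O(r+|\Lambda|)$ rounds, and $s$ broadcasts the best threshold. With
Theorem~\ref{thm:heat} this gives the running time.

Put $h=H_tg-\bar g$, so that $\Var(h)=\|h\|^2\le1$ and $\|h\|_1\le2$. The
hypothesis gives $\|h\|\ge e^{-t\gamma^2}/N=N^{-2}$, and therefore
\begin{equation}\label{eq:small}
N^{-3}\le\gamma\|h\| .
\end{equation}
The part of $h$ on eigenvalues above $3\gamma^2$ has norm at most
$e^{-3t\gamma^2}=N^{-3}$. Hence
\[
\En(h)\le3\gamma^2\|h\|^2+2N^{-6}\le5\gamma^2\|h\|^2 .
\]

Next we compare $y$ with $h$. Let $x=\hat\rho-\bar g$. Theorem~\ref{thm:heat}
gives $\|x-h\|\le N^{-3}$, so $|x|\le2$. At each node
$|y-x|\le\gamma|x|+\min\{|x|,N^{-6}\}$, and thus
\[
|y-h|\le\gamma|h|+\min\{|h|,N^{-6}\}+3|x-h| .
\]
The middle term has squared norm at most $N^{-6}\|h\|_1\le2N^{-6}$. By
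(\ref{eq:small}), $\|y-h\|\le(1+\sqrt2+3)\gamma\|h\|\le6\gamma\|h\|$. The
triangle inequality now gives
\[
\sqrt{\En(y)}\le(\sqrt5+6\sqrt2)\gamma\|h\|\le11\gamma\|h\|,\qquad
\sqrt{\Var(y)}\ge(1-6\gamma)\|h\|\ge\|h\|/2 .
\]
By Lemma~\ref{lem:cheeger}, some level set has ratio at most
$22\sqrt2\,\gamma<32\gamma$.
\end{proof}

It remains to choose $g$. If a short BFS does not exhaust the graph, then one of
its balls is already a good cluster. If it does, a random $g$ will serve.

\begin{algorithm}
\caption{FindCluster}\label{alg:main}
\textbf{input:} a seed $s$ and an error bound $1/n\le\epsilon<1$\\
\textbf{output:} a set of nodes
\begin{algorithmic}[1]
\State build a BFS tree from $s$ to depth $R=\lceil4\epsilon^{-1}\log_2n\rceil+1$
\State $s$ learns the volumes $a_0,\ldots,a_R$ of the layers
\If{$a_R>0$}
  \State output $B_j(s)$ for some $0<j<R$ with
  $a_j\le\epsilon\min\{\sum_{i<j}a_i,\sum_{i>j}a_i\}$
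\Else
  \State each $v$ picks $\xi_v$ uniformly from $\{1,\ldots,n\}$ and sets
  $g(v)=\xi_v/(n^2d_v)$
  \State compute and broadcast $m$ and $\bar g$ on the tree, which spans $G$
  \State run RoundedSweep with $N=2n^3$ for each
  $\gamma=\epsilon,2\epsilon,4\epsilon,\ldots$ up to $1/12$
  \State output the best of $\{s\}$ and the sets found
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is a CONGEST algorithm that, for any network $G$, any seed $s$ and any
$0<\epsilon<1$, finishes in $O(\epsilon^{-1}\log n)$ rounds and, with
probability at least $1-\min\{\epsilon,1/n\}$, outputs a set $S$ with
\[
\Phi(S)\le32\max\{\epsilon,3\sqrt{\Phi(G)}\} .
\]
\end{theorem}

\begin{proof}
Suppose first that $\epsilon\ge1/n$, and run FindCluster.

\emph{Case $a_R>0$.} For $0\le j<R$ let
$\kappa_j=\sum_{i\le j}a_i/\sum_{i>j}a_i$, which lies in $(n^{-2},n^2)$. If an
index $j$ fails the test in line~4, then $\kappa_j>(1+\epsilon)\kappa_{j-1}$.
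Since $(1+\epsilon)^{R-1}\ge2^{\epsilon(R-1)}\ge n^4$, some $j$ passes. Every
edge leaving $B_j(s)$ meets layer $j$, so $\Phi(B_j(s))\le\epsilon$. This takes
$O(R)$ rounds.

\emph{Case $a_R=0$.} Let $\psi$ be a unit eigenfunction for $\lambda$. As
$2m<n^2$, some node $u$ has $|\psi(u)|>1/n$. Fix $\xi_v$ for all $v\ne u$. The
$n$ possible values of $\langle g,\psi\rangle=n^{-2}\sum_v\xi_v\psi(v)$ are then
more than $n^{-3}=2/N$ apart. So $|\langle g,\psi\rangle|\ge1/N$ with
probability at least $1-1/n$.

Assume this happens, and let $\gamma$ be the first of
$\epsilon,2\epsilon,4\epsilon,\ldots$ with $\gamma^2\ge\lambda$. Then
$\|\Pi_\gamma g\|\ge1/N$ and
$\gamma\le\max\{\epsilon,2\sqrt\lambda\}\le\max\{\epsilon,3\sqrt{\Phi(G)}\}$.
The output has ratio at most $32\gamma$, by Lemma~\ref{lem:sweep} if
$\gamma\le1/12$ and trivially otherwise.

For the running time, compute the functions $y$ for all values of $\gamma$ in
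turn, and then send all their sums up the tree in a single pass. This takes
$O(R+\sum_\gamma\gamma^{-1}\log n)=O(\epsilon^{-1}\log n)$ rounds.

Finally, if $\epsilon<1/n$, run FindCluster $k=\lceil1/(n\epsilon)\rceil$ times
with error bound $1/n$ and keep the best set. The bound on $\Phi(S)$ is
unchanged because $\sqrt{\Phi(G)}\ge1/n$. The failure probability is at most
$n^{-k}\le1/(nk)\le\epsilon$, and the time is
$O(kn\log n)=O(\epsilon^{-1}\log n)$.
\end{proof}

When the parameters of the cluster are known, we may put all the mass on the
seed. This is the personalized heat kernel pagerank, and it needs no randomness.

\begin{theorem}\label{thm:known}
Suppose the nodes know $m$, $\phi\le1$ and $\varsigma$, where
$2\le\varsigma\le m$, and suppose a set $S$ has $\Phi(S)\le\phi$ and
$\vol(S)\le\varsigma$. There is a deterministic CONGEST algorithm, taking
$O(\phi^{-1/2}\log\varsigma)$ rounds, that outputs a set of Cheeger ratio at
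most $192\sqrt\phi$ for every seed in a subset of $S$ of volume at least
$\vol(S)/2$.
\end{theorem}

\begin{proof}
Let $\gamma=6\sqrt\phi$ and $N=\lceil4\sqrt\varsigma\rceil$. If $\gamma>1/12$,
output $\{s\}$. Otherwise let $g$ equal $1/d_s$ at $s$ and $0$ elsewhere, so
that $\bar g=1/(2m)$. Condition (\ref{eq:param}) holds because
$\phi\ge1/\varsigma$. Run RoundedSweep on $B_K(s)$.

Let $f$ be the indicator of $S$, and write $f=\bar f+\Pi_\gamma f+z$. Then
$\bar f\le1/2$ and $\|z\|^2\le\En(f)/\gamma^2\le\vol(S)/36$. So the nodes with
$z>1/4$ have volume less than $\vol(S)/2$. For every other seed $s\in S$,
\[
1/4\le(\Pi_\gamma f)(s)=\langle\Pi_\gamma g,f\rangle
\le\|\Pi_\gamma g\|\sqrt\varsigma .
\]
Thus $\|\Pi_\gamma g\|\ge1/N$, and Lemma~\ref{lem:sweep} applies.
\end{proof}

\section{A Lower Bound for Computing Local Clusters}\label{sec:lower}

In this section we show that the correction is necessary. We build a graph with
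two identical halves, in which every good cluster is much larger on one half
than on the other. A fast algorithm, however, marks about equally many nodes in
each half.

The argument allows messages of any length. It also allows all nodes to know
$\phi$, $\varsigma$, $m$ and any other common information that is independent of
the IDs. An algorithm in which one node lists the cluster, from among the nodes
it has heard of, is covered as well, since informing the members at most roughly
doubles the time.

We use one outside fact, a consequence of a theorem of
Bollob\'as~\cite{bollobas}. For every large even $q$ there is a cubic graph on
$q$ vertices in which every set of $k\le q/2$ vertices has at least $k/6$
outgoing edges. Replace each edge of this graph by a path of $\ell\ge1$ edges,
and call the original vertices \emph{branch nodes}. The resulting graph $F$ has
$\nu$ nodes, where $q\ell\le\nu\le3q\ell/2$. Let $F'$ be a second copy, with
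$u'$ the copy of $u$. Join $F$ to $F'$ by one edge $oo'$ to obtain $G_{q,\ell}$.
This graph has $n=2\nu$ nodes, its degrees lie between $2$ and $4$, and each
half has Cheeger ratio at most $1/n$.

\begin{theorem}\label{thm:lower}
Assign the IDs $1,\ldots,n$ to $G_{q,\ell}$ uniformly at random, and fix any
seed. A randomized algorithm that takes $r\le\frac14\ell\log_2q$ rounds outputs
a set of Cheeger ratio less than $1/(304\ell)$ with probability at most
$576/\sqrt q$.
\end{theorem}

\begin{proof}
We first show that every $Y\subseteq V(F)$ satisfies
\begin{equation}\label{eq:expand}
\min\{|Y|,\nu-|Y|\}\le38\ell\,|\partial_FY| .
\end{equation}
Passing to the complement if necessary, assume that $Y$ has $k\le q/2$ branch
nodes. At least $k/6$ paths have exactly one end in $Y$, so
$k\le6|\partial_FY|$. A path that meets $Y$ either has an end in $Y$ or contains
an edge of $\partial_FY$. So at most $3k+|\partial_FY|\le19|\partial_FY|$ paths
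meet $Y$. Each has at most $2\ell$ nodes, which proves (\ref{eq:expand}).

Let $S$ be the output, and put $Z=|S\cap V(F)|-|S\cap V(F')|$. Apply
(\ref{eq:expand}) in both halves and add. The left side is one of $|S|$,
$|\bar S|$, $\nu+Z$ and $\nu-Z$. If $|Z|\le\nu/2$, each of these is at least
$\frac12\min\{|S|,|\bar S|\}\ge\frac18\min\{\vol(S),\vol(\bar S)\}$, and so a
nontrivial $S$ has $\Phi(S)\ge1/(304\ell)$. It remains to bound
$\Pr(|Z|>\nu/2)$.

Write $Z=\sum_{u\in V(F)}Z_u$ with $Z_u=1_S(u)-1_S(u')$. Call the ID and the
random bits of a node its \emph{label}. The decision of a node is a function of
its labeled ball of radius $r+1$, with the seed marked if it is present. Let
$s_0\in V(F)$ be the seed or its copy.

Suppose $u$ is farther than $2r+2$ in $F$ from each of $v$, $o$ and $s_0$.
Exchange the labels of $w$ and $w'$ for all $w\in B_{r+1}(u)$. This preserves
the distribution of the labels, negates $Z_u$, and leaves $Z_v$ unchanged. Hence
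$\Ex Z_uZ_v=0$.

A ball of radius $2r+2$ in $F$ lies in a ball of radius $j\ell$ about a branch
node, where $j=\lceil(2r+2)/\ell\rceil+1\le\frac12\log_2q+4$. It therefore has
at most $3\ell2^j\le48\ell\sqrt q\le48\nu/\sqrt q$ nodes. So for each $v$ at
most $144\nu/\sqrt q$ nodes $u$ have $\Ex Z_uZ_v\ne0$, and
$\Ex Z^2\le144\nu^2/\sqrt q$. Markov's inequality gives
$\Pr(|Z|>\nu/2)\le576/\sqrt q$.
\end{proof}

\begin{corollary}\label{cor:lower}
Fix $C\ge1$ and $0<\epsilon<1$, and consider any algorithm that takes at most
$C\epsilon^{-1}\log_2n$ rounds. There are arbitrarily large networks in which
every node lies in a set of Cheeger ratio at most $1/n$, and yet, for all but an
$o(1)$ fraction of the seeds, the algorithm finds a set of ratio less than
$\epsilon/(3000C)$ with probability only $o(1)$.
\end{corollary}

\begin{proof}
Take $\ell=\lceil8C/\epsilon\rceil\le9C/\epsilon$ and let $q\ge3\ell$ grow. Then
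$n\le q^2$, so $C\epsilon^{-1}\log_2n\le\frac14\ell\log_2q$. Also
$1/(304\ell)\ge\epsilon/(3000C)$. By Theorem~\ref{thm:lower}, for some
assignment of IDs the success probability, averaged over the seeds, is at most
$576/\sqrt q$. Now apply Markov's inequality.
\end{proof}

For fixed $\epsilon$ the bound (\ref{eq:claimed}) is $O(\log n)$, while
$\sqrt\phi\le n^{-1/2}$ in these networks. Corollary~\ref{cor:lower} therefore
refutes the main theorem of~\cite{cs} as stated, even when $\phi$ is known. It
also shows that the term $\epsilon$ in Theorem~\ref{thm:main} is optimal up to a
constant factor.

Theorem~\ref{thm:known} is tight in the same sense. For $\phi\le10^{-10}$ take
$\ell=\lfloor10^{-5}\phi^{-1/2}\rfloor$, a large $q\ge1/\phi$, and
$\varsigma=m$. Each half of $G_{q,\ell}$ satisfies the hypothesis on $S$, and
$192\sqrt\phi<1/(304\ell)$. By Theorem~\ref{thm:lower}, the guarantee requires
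$\Omega(\phi^{-1/2}\log\varsigma)$ rounds.

\end{document}
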